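# Dynamic Resource Allocation for Colonizing Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a rare species whose local populations die out and found new colonies while a manager decides, year by year, which of them to support. Colonization removes the submodularity behind existing guarantees for dynamic conservation planning. We treat the case in which populations are observed and evolve independently given the manager's actions. This is a finite-horizon branching Markov decision process with a hard total budget, and the colonization pattern is otherwise arbitrary. We give a polynomial-time policy whose extinction risk is at most $1+\varepsilon$ times the optimum, plus $\delta$. Over $T$ rounds it spends at most $O(\varepsilon^{-1}\log T\log(T/\delta))$ times the budget. The guarantee holds even against a planner who may follow one lineage to the horizon before deciding on the others. If the only choice is to protect or abandon, one logarithm disappears. Against this stronger planner, the remaining factor $\ln T$ is optimal, including its constant.

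## 1 Introduction

A recurring task in computational sustainability is to spend a limited budget on a system that keeps changing. Managing a rare species is a standard example. A population protected this year may vanish, or it may found colonies that need protection in turn. Its value depends on what its descendants will cost, and on how many other lineages compete for the same money.

Golovin et al. [2011] proved that opportunistic reserve selection is $1/2$-competitive. Their analysis excludes colonization between patches and takes decisions to be faster than the ecology. They left open the design of principled dynamic methods that allow colonization. With both restrictions lifted, the problem is a Markov decision process with exponentially many states. A planner who loses a constant fraction of the persistence probability in each round also loses almost all of it over a long horizon.

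In this paper, we show that a polylogarithmic budget increase overcomes both obstacles, provided that populations evolve independently. Let $\rho^*$ be the least extinction risk attainable with total budget $B$. Our policy has risk at most $(1+\varepsilon)\rho^*+\delta$ and never spends more than $O(\varepsilon^{-1}\log T\log(T/\delta))\,B$. The factor does not depend on the number of habitat types, actions or populations, nor on the costs or vital rates. To our knowledge, this is the first guarantee of its kind for budget-constrained branching decision processes.

The idea is to let each population borrow the cost of its management, with only surviving lineages repaying. This gives every population a price. The planner funds all populations priced at or below a ceiling, and lowers the ceiling whenever cheaper populations already make extinction unlikely.

Independence is a real restriction. It excludes a shared random environment, which Golovin et al. allow, and competition for space. In §3.4 we cover annual budgets with carry-over, several non-interacting species, and sparsely occupied finite landscapes. In §4 we show what stands in the way of going further.

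## 2 Problem Statement

We need to specify 1) how populations respond to management, and 2) what a policy should be compared with.

### 2.1 Modeling Species Dynamics

There are $T$ rounds. A population alive at the start of round $t$ has a *type* in a finite set $\mathcal X_t$. The type may record its habitat, its size, and whether its land is for sale or already bought. The sets $\mathcal X_1,\dots,\mathcal X_{T+1}$ are disjoint, with union $\mathcal X$. Types in $\mathcal X_{T+1}$ are called *final*.

Each type $x\in\mathcal X_t$ with $t\le T$ has a finite set $\mathcal A(x)$ of actions. An action $a$ costs $c(a)\ge0$. It replaces the population by its *offspring*, a random finite multiset $O$ of types in $\mathcal X_{t+1}$. The offspring consist of the population itself, if it survives, and the colonies it founds. Their law $\mu_a$ is given through the generating function
$$G_a(y)=\mathbb E_{O\sim\mu_a}\prod_{x'\in O}y_{x'},\qquad y\in[0,1]^{\mathcal X_{t+1}}.$$
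Every population can be *abandoned*, at no cost and with no offspring. There may be other free actions, such as leaving it unmanaged. An instance is *binary* if each non-final type has exactly one action besides abandonment.

Let $\mathcal Z_t$ be the multiset of populations at the start of round $t$, with $\mathcal Z_1$ given. If each $p\in\mathcal Z_t$ receives action $a_p$, we require
$$\mathbb P\big[(O_p)_{p\in\mathcal Z_t}\mid\text{history and actions}\big]=\prod_{p\in\mathcal Z_t}\mu_{a_p}(O_p).\tag{1}$$
The offspring of a single population may be arbitrarily correlated.

### 2.2 The Dynamic Management Problem

In each round, a *policy* observes $\mathcal Z_t$ and the parentage of its members. It chooses all of that round's actions before seeing any of their outcomes. Its *risk* is $\mathbb P[\mathcal Z_{T+1}=\emptyset]$. It *has budget $B$* if its total spending never exceeds $B$.

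Polynomial time will mean polynomially many arithmetic operations and evaluations of the $G_a$. The polynomial is in $T$, the numbers of types and actions, and the number of populations observed. A remark after Theorem 4 deals with precision.

### 2.3 Backtracking Policies

We cannot compete with a planner who knows all outcomes in advance. Among $n$ unit-cost populations that each persist with probability $1/n$, such a planner pays only for a survivor. We use a benchmark that must pay to learn outcomes but is free of the calendar.

A *backtracking policy* keeps a pool of populations, initially $\mathcal Z_1$. At each step it picks a non-final member, from any round, and an action. It pays the cost, observes the offspring, and puts them in that member's place. It may stop at any time, and it succeeds if the pool then contains a final population. The process ends after finitely many steps, since the horizon and all offspring sets are finite.

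Let $\rho^*(B)$ be the infimum of the failure probability over backtracking policies with budget $B$. Every ordinary policy is a backtracking policy, so $\rho^*(B)$ is at most the optimal risk in §2.2.

## 3 Optimization Algorithm

We first bound $\rho^*(B)$ from below using quantities attached to single populations. We then compute these quantities and turn them into a policy.

### 3.1 Problem Structure

A *profile* is a non-increasing, right-continuous step function $r:\mathbb R\to[0,1]$ with $r(s)=1$ for $s<0$. Informally, $r(s)$ is the probability that a lineage fails when persistence is worth $s$ to us. For $v\in(0,1]$ put
$$D_r(v)=\inf\{s:1-r(s)\ge v\}\in[0,\infty].$$
Then $D_r$ is non-decreasing, and $D_r(v)\le s$ exactly when $v\le1-r(s)$. Hence, for $\alpha\le\beta$,
$$\int_\alpha^\beta r(s)\,ds=\int_0^1\big(\min\{D_r(v),\beta\}-\alpha\big)_+\,dv.\tag{2}$$

Suppose that each type $x$ has a profile $r_x$, and that $r_x(s)=0$ for $s\ge0$ when $x$ is final. Each action then has the profile $g_a(s)=G_a\big((r_{x'}(s))_{x'}\big)$.

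Fix $M>0$. We call the profiles *$\Lambda$-fair* if, for every $x$ and $a\in\mathcal A(x)$, there is a non-increasing function $h:(0,1]\to[0,\infty)$ with
$$\int_0^1h\le\Lambda c(a),\qquad \min\{D_{r_x}(v),M\}\le D_{g_a}(v)+h(v)\quad\text{for all }v.\tag{3}$$
The function $h$ is a repayment schedule. On average it collects at most $\Lambda$ times the cost of the action.

**Proposition 1.** *Suppose that the profiles are $\Lambda$-fair and $0\le\Lambda B\le M$. Every backtracking policy, with failure probability $\rho$ and random total spending $C$, satisfies*
$$(M-\Lambda B)\prod_{x\in\mathcal Z_1}r_x(M)\ \le\ M\rho+\Lambda\,\mathbb E(C-B)_+.$$

*Proof.* Fix $x$, an action $a\in\mathcal A(x)$ of cost $c$, and $\alpha\le\beta\le M$. For $r=r_x$, the integrand on the right of (2) is non-decreasing in $v$. The set $J$ on which it is positive is therefore empty or an interval ending at $1$. Since $h$ is non-increasing, $\int_Jh\le|J|\Lambda c$. By (3),
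$$\int_\alpha^\beta r_x\le\int_J\big(\min\{D_{g_a},\beta\}+h-\alpha\big)\le\int_J\big(\min\{D_{g_a},\beta\}+\Lambda c-\alpha\big)\le\int_{\alpha-\Lambda c}^\beta g_a.$$
The last step is (2) for $g_a$. On $(-\infty,M]$, any profile $w$ is a nonnegative combination of indicators of left half-lines. Consequently
$$\int_\alpha^M w\,r_x\ \le\ \int_{\alpha-\Lambda c}^M w\,g_a.\tag{4}$$

Let $C_k$ be the policy's spending after $k$ steps, and define
$$\Phi_k=\int_{\Lambda(B-C_k)}^M\ \prod_{x\in\text{pool}}r_x(s)\,ds.$$
When the policy applies $a$ to $x$, the factor $r_x$ is replaced by a random factor with mean $g_a$, and the lower limit drops by $\Lambda c(a)$. Apply (4) with $w$ the product of the other factors. This shows that $\Phi_k$ is a submartingale.

We may assume $\mathbb E(C-B)_+<\infty$. Always $0\le\Phi_k\le M+\Lambda(C-B)_+$. On success, the product vanishes on $[0,M]$, so the last value of $\Phi$ is at most $\Lambda(C-B)_+$. Dominated convergence gives $\Phi_0\le M\rho+\Lambda\mathbb E(C-B)_+$. Finally, profiles are non-increasing, so $\Phi_0\ge(M-\Lambda B)\prod_{x\in\mathcal Z_1}r_x(M)$. $\square$

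### 3.2 Solving the Single-Population Problem

A *plan* attaches to each population a label from a finite set. The initial labels are prescribed, and the labels of offspring are determined by their parent's type and label. The type and label of a population $p$ determine:

- a *price* $\sigma_p\in[0,\infty]$;
- a profile $q_p$, with $q_p(s)=1$ for $s<\sigma_p$;
- an action $a_p$, unless $p$ is final.

For non-final $p$, let $q'_p(s)=\mathbb E\prod_{p'}q_{p'}(s)$, where $p'$ ranges over the offspring under $a_p$. We require
$$q'_p\le q_p,\qquad\text{and}\qquad c(a_p)\le\int_0^{\sigma_p}\big(1-q'_p(s)\big)\,ds\quad\text{if }\sigma_p<\infty.\tag{5}$$
Thus an action pays for itself by reducing the risk at levels below its price. A plan also specifies a *range* $\bar M>0$. Its *nominal risk* is $\prod_{p\in\mathcal Z_1}q_p(\bar M)$.

Write $H_T=\sum_{i=1}^T1/i\le1+\ln T$.

**Proposition 2.** *Given $M>0$, one can compute in polynomial time $\Lambda$-fair profiles and a plan with range $\bar M$ and nominal risk $\prod_{x\in\mathcal Z_1}r_x(M)$. Here $(\Lambda,\bar M)=(1,M)$ for binary instances, and $(\Lambda,\bar M)=(H_T,2M)$ in general.*

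*Proof.* Both constructions work backwards from the final types. For abandonment we have $g_a\equiv1$ and $D_{g_a}\equiv\infty$, so (3) holds with $h=0$.

*Binary instances.* Let $a$ be the other action of $x$. Let $\sigma_x$ be the least $s\ge0$ with $\int_0^s(1-g_a)\ge c(a)$, or $\infty$ if there is none. Put $r_x(s)=1$ for $s<\sigma_x$, and $r_x(s)=g_a(s)$ otherwise. Then $D_{r_x}=\max\{D_{g_a},\sigma_x\}$. The function
$$h(v)=\big(\min\{\sigma_x,M\}-D_{g_a}(v)\big)_+$$
is non-increasing and has integral $\int_0^{\min\{\sigma_x,M\}}(1-g_a)\le c(a)$. So (3) holds with $\Lambda=1$.

The plan needs no labels. It uses $a$, $\sigma_x$ and $q=r_x$, and gives final types price $0$. Then $q'=g_a$ and (5) holds. Every breakpoint of every profile is one of the at most $|\mathcal X|$ prices, so the computation takes polynomial time.

*General instances.* Let $\Delta=M/T$. The profiles will have breakpoints only in $\{0,\Delta,\dots,T\Delta\}$, and we write $r[\ell]$ for $r(\ell\Delta)$. For $0\le\ell\le T$ define
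$$r_x[\ell]=\min\Big\{g_a[j]\ :\ a\in\mathcal A(x),\ 0\le j\le\ell,\ c(a)\le(\ell-j+1)\Delta\,\big(1-g_a[j]\big)\Big\}.\tag{6}$$
One may read $\ell$ as the population's credit and $j$ as the credit left to each offspring. Abandonment is always feasible in (6), and the feasible set grows with $\ell$. So $r_x$ is a profile. The recursion takes $O(T)$ evaluations and $O(T^2)$ operations per action.

To check fairness, fix an action $a$ of cost $c$. Put $k(v)=\lfloor c/(v\Delta)\rfloor$ and
$$h(v)=\Delta\min\{k(v),T\}=\Delta\sum_{i=1}^T\mathbf 1\Big[v\le\frac{c}{i\Delta}\Big].$$
This function is non-increasing, and its integral is at most $cH_T$. The second part of (3) is trivial if $D_{g_a}(v)=\infty$. Otherwise $D_{g_a}(v)=j\Delta$ for some $j\le T$ with $1-g_a[j]\ge v$, and there are two cases.

- If $j+k(v)>T$, then $M\le j\Delta+h(v)$.
- If $j+k(v)\le T$, then $(a,j)$ is feasible in (6) for $\ell=j+k(v)$, because $(k(v)+1)\Delta v\ge c$. Hence $1-r_x[\ell]\ge v$, and $D_{r_x}(v)\le\ell\Delta=j\Delta+h(v)$.

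So (3) holds with $\Lambda=H_T$.

The plan labels populations by their credit, initially $T$. A population of type $x\in\mathcal X_t$ with credit $\ell$ has price $\sigma_p=(\ell+T+1-t)\Delta$, and $q_p(s)=r_x[\ell]$ for $s\ge\sigma_p$. If it is not final, it takes a minimizer $(a,j)$ of (6), uses action $a$, and gives each offspring credit $j$.

All its offspring then have price $\sigma'=\sigma_p-(\ell-j+1)\Delta\ge0$. So $q'_p$ equals $1$ below $\sigma'$ and equals $g_a[j]=r_x[\ell]$ from $\sigma'$ on. This gives the first part of (5), and the second part is the constraint in (6). Initial populations have price $2M$ and $q_p(2M)=r_x(M)$, as required. $\square$

### 3.3 Opportunistic Dynamic Selection

Following a plan for every population could cost an amount exponential in $T$. The policy $\pi_{\rm ceil}$ follows it only up to a falling price ceiling. Given $\delta\in(0,1)$, let
$$\tau=\frac{\delta}{2T},\qquad L=2+\ln\frac{4T}{\delta^2}.$$

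Start with ceiling $z=\bar M$. In round $t$, set $Q=\prod_{p\in\mathcal Z_t}q_p$. Then, for each $p\in\mathcal Z_t$ in any order:

1. If $Q(s)\le\tau$ for some $s\in[0,z]$, lower $z$ to the least such $s$.
2. If $\sigma_p>z$, abandon $p$ and remove its factor from $Q$. Otherwise *fund* $p$: take action $a_p$, and replace its factor $q_p$ by $q'_p$.

If a payment would take total spending above $\bar ML$, the policy instead abandons all populations from then on.

**Proposition 3.** *For any plan, $\pi_{\rm ceil}$ has budget $\bar ML$, and its risk is at most the nominal risk plus $\delta$.*

*Proof.* We analyze the policy without the spending cap. It suffices to show that its risk exceeds the nominal risk by at most $\delta/2$, and that its spending $C$ exceeds $\bar ML$ with probability at most $\delta/2$. We use four facts.

- (a) Funding never increases $Q$, by (5).
- (b) Abandoning $p$ leaves $Q(s)$ unchanged for $s\le z$, since $\sigma_p>z$.
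- (c) Given the history and a round's decisions, the expected value of $Q(s)$ at the start of the next round equals its value after those decisions. This follows from (1).
- (d) Just before $p$ is funded, $Q(s)>\tau$ for all $s<z$, and $\sigma_p\le z$.

*Risk.* Let $W_t$ be the value of $Q(z)$ at the start of round $t$, for $1\le t\le T+1$. Whenever step 1 applies, it leaves $Q(z)\le\tau$. By (a) and (b), we have $Q(z)\le\max\{W_t,\tau\}$ after the decisions of round $t$. By (c), $\mathbb EW_{t+1}\le\mathbb EW_t+\tau$. Extinction makes $W_{T+1}$ an empty product, equal to $1$. So the risk is at most $W_1+T\tau=W_1+\delta/2$, and $W_1$ is the nominal risk.

*Spending.* For $s\in[0,\bar M)$, let $U(s)$ be the running sum of $1-q'_p(s)$ over funded populations with $\sigma_p>s$. At the end of the process, (5) gives
$$C\le\int_0^{\bar M}U(s)\,ds.\tag{7}$$

Fix $s$ and consider
$$Y=Q(s)\,e^{U(s)}\,\mathbf 1[z>s].$$
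Funding a population with $\sigma_p>s$ multiplies $Y$ by $(1-u)e^u\le1$, where $u=1-q'_p(s)$. By (a) and (b), no other decision increases $Y$. By (c), the values of $Y$ at the starts of the rounds form a nonnegative supermartingale, whose initial value is at most $1$. So $Y$ ever exceeds $e^y$ with probability at most $e^{-y}$.

Suppose that $U(s)$ ends above $1+\ln(1/\tau)+y$, where $y\ge0$. Consider the funding step that first takes it above this value. The step adds at most $1$, so just before it $U(s)>\ln(1/\tau)+y$. At that moment $s<\sigma_p\le z$ and $Q(s)>\tau$, by (d). Hence $Y>e^y$. The final value of $U(s)$ therefore satisfies
$$\mathbb P\big[U(s)>1+\ln(1/\tau)+y\big]\le e^{-y}.$$

Since $L-1=1+\ln(1/\tau)+\ln(2/\delta)$, integrating this tail gives $\mathbb E\big(U(s)-(L-1)\big)_+\le\delta/2$. By (7) and convexity, $\mathbb E\big(C/\bar M-(L-1)\big)_+\le\delta/2$. Markov's inequality now yields $\mathbb P[C>\bar ML]\le\delta/2$. $\square$

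The three propositions combine into our main result.

**Theorem 4.** *Assume (1), and let $B>0$, $\varepsilon>0$ and $\delta\in(0,1)$. There is a polynomial-time policy with budget $KB$ and risk at most*
$$(1+\varepsilon)\,\rho^*(B)+\delta,$$
*where*
$$K=\begin{cases}(1+1/\varepsilon)\,L&\text{for binary instances,}\\ 2H_T\,(1+1/\varepsilon)\,L&\text{in general.}\end{cases}$$

*Proof.* Apply Proposition 2 with $M=(1+1/\varepsilon)\Lambda B$, so that $M/(M-\Lambda B)=1+\varepsilon$. Policies with budget $B$ have $(C-B)_+=0$. By Proposition 1, the nominal risk is thus at most $(1+\varepsilon)\rho^*(B)$. Now apply Proposition 3, noting that $\bar ML=KB$. $\square$

Apart from $\delta$, which enters $K$ only logarithmically, the guarantee is relative to the *extinction* risk. It therefore stays informative when persistence must be nearly certain.

*Remark on precision.* One may round every value of $g_a$ up to a multiple of $2^{-P}$. This preserves (5), and it costs at most $M2^{-P}$ per step in the proof of Proposition 1. If $m\ge1$ bounds the mean number of offspring, the expected number of steps is at most $|\mathcal Z_1|Tm^T$. The risk bound thus grows by at most $(1+\varepsilon)|\mathcal Z_1|Tm^T2^{-P}$, so polynomially many bits suffice.

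### 3.4 Annual Budgets, Several Species and Finite Landscapes

Throughout this section, $K$ is as in Theorem 4. Suppose first that money arrives on a known schedule and can be saved. Spending on rounds $1,\dots,t$ is limited to $B_t$, where $0<B_1\le\dots\le B_T$. Put $J=1+\ln(B_T/B_1)$. For a constant annual budget, $J=1+\ln T$.

**Corollary 5.** *Let $\rho$ be the optimal risk under the schedule $(B_t)$. A polynomial-time policy respects the schedule $(JKB_t)$ and has risk at most $(1+\varepsilon)\rho+\delta$.*

*Proof.* Divide all costs in round $t$ by $B_t$. A policy with cumulative spending $C_t\le B_t$ has rescaled spending
$$\frac{C_T}{B_T}+\sum_{t<T}C_t\Big(\frac1{B_t}-\frac1{B_{t+1}}\Big)\le1+\sum_{t<T}\Big(1-\frac{B_t}{B_{t+1}}\Big)\le J.$$
Apply Theorem 4 with budget $J$. Rescaled spending of at most $JK$ implies true spending of at most $JKB_t$ by round $t$. $\square$

Next, let several non-interacting species share the budget. As in Golovin et al. [2011], the objective is $f=\sum_iw_i\,\mathbb P[\text{species }i\text{ persists}]$. We take the weights to be positive with sum $1$.

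**Corollary 6.** *Let $f^*$ be the best value of a backtracking policy with expected spending at most $B$. A polynomial-time policy with budget $KB$ has value at least $f^*-\varepsilon-\delta$, for any number of species.*

*Proof.* Run $\pi_{\rm ceil}$ for each species, with $M_i=w_i\Lambda B/\varepsilon$. The spending caps sum to at most $KB$. A competing policy, restricted to species $i$, is a randomized backtracking policy with some failure probability $\rho_i$ and spending $C_i$. By Proposition 1 with its parameter $B$ set to $0$, the nominal risk $R_i$ satisfies $w_iR_i\le w_i\rho_i+\varepsilon\,\mathbb EC_i/B$. Sum over $i$ and apply Proposition 3. $\square$

Finally, consider a binary instance on a finite landscape, where (1) fails because patches can be occupied. Each protection costs at least $1$ and yields at most $d$ offspring. A type records the habitat class and whether the population is a new colony. Abandoned populations vanish and survivors keep their patches. Colonists then land one at a time, in view of the planner, each on a uniformly random patch of its class. A colonist is lost if that patch is occupied.

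For $\gamma\in(0,1)$, let $\rho_\gamma$ be the optimal risk with budget $B$ if each colonist also dies in transit, independently with probability $\gamma$.

**Corollary 7.** *Suppose that every class has at least $dKB/\gamma$ patches. On the landscape without transit deaths, a polynomial-time policy with budget $KB$ has risk at most $(1+\varepsilon)\rho_\gamma+\delta$.*

*Proof.* Consider the branching instance with transit deaths and no collisions. It has $\rho^*(B)\le\rho_\gamma$, because a policy can draw the patches itself and abandon colonists that collide. Run the policy of Theorem 4 for this instance on the real landscape.

At most $dKB$ patches are occupied when a colonist lands, so it collides with a known probability $\gamma'\le\gamma$. If it settles, keep it with probability $(1-\gamma)/(1-\gamma')$, and abandon it otherwise. Each colonist is then kept with probability $1-\gamma$, independently of everything before. The kept populations therefore follow the branching instance exactly. $\square$

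## 4 Lower Bounds

We now address two questions:

1. Is the logarithmic budget increase necessary?
2. Can populations be allowed to merge freely, or budgets to expire each round?

### 4.1 The Factor $\ln T$

**Theorem 8.** *For every $\gamma\in(0,1)$ there are binary instances and budgets $B$, with $T\to\infty$, such that $\rho^*(B)\to0$ while the optimal risk of ordinary policies with budget $(1-\gamma)B\ln T$ tends to $1$.*

*Proof.* Choose $u\in(0,1)$ so small that
$$\theta:=(1-\gamma^2)\,\frac{-\ln(1-u)}{u}<1.$$
There is one type per round, and there are $T$ initial populations. Protection costs $1$. It yields $T$ offspring with probability $u$, and none otherwise. Let $B=(1+\gamma)T/u$.

A backtracking policy tries the populations of the newest generation one at a time until one reproduces. It exhausts some generation with probability at most $T(1-u)^T\to0$. By the law of large numbers, the probability that $T$ successes need more than $B$ trials also tends to $0$.

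Now consider an ordinary policy with budget $C=(1-\gamma)B\ln T$. Grant it an unlimited supply of populations while the species is alive. If it protects $k$ of them, the species survives the round with probability $1-(1-u)^k$. By backward induction on the round and the remaining budget, a fixed sequence $(k_t)$ with $\sum_tk_t\le C$ is optimal. By convexity, its persistence probability is at most
$$\exp\Big(-\sum_t(1-u)^{k_t}\Big)\le\exp\big(-T(1-u)^{C/T}\big)=\exp(-T^{1-\theta})\to0.\qquad\square$$

Conversely, take $\varepsilon=1/\gamma$ and $\delta=1/\ln T$ in Theorem 4. On any binary instances with $T\to\infty$ and $\rho^*(B)\to0$, a budget of $(1+\gamma+o(1))B\ln T$ drives the risk to $0$. So $\ln T$ is the exact worst-case price of having to act in real time on such instances. The theorem does not rule out a smaller factor against ordinary policies.

### 4.2 Merging Populations and Expiring Budgets

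Either change makes the problem contain a classical network design problem. For both of the problems below, we know of polylogarithmic approximations only in quasi-polynomial time (Charikar et al. 1999; Chekuri and Pál 2005).

**Proposition 9.** *Suppose that a polynomial-time policy, given $K$ times the budget, always comes within $1/10$ of the optimal risk of ordinary policies.*

*(a) If this holds when populations of the same type merge, then node-weighted directed Steiner tree on layered graphs, with $k$ terminals in the last layer, has a randomized polynomial-time $O(K\log k)$-approximation.*

*(b) If this holds for per-round budgets without carry-over, then finding a rooted path with the most distinct colors in a node-colored layered graph has a randomized polynomial-time $O(K)$-approximation.*

*Proof.* (a) Types are nodes, and the root is occupied. Protecting a node costs its weight and colonizes all its out-neighbors. In the last layer, a protected terminal persists with probability $1/k$, and other nodes do not persist. If $B$ is at least the optimal Steiner cost, the optimal risk is at most $1/e$.

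Protecting $j$ terminals gives persistence probability at most $j/k$. Since $1-1/e-1/10>1/2$, the policy connects more than $k/2$ terminals in expectation, at cost at most $KB$. Repeating on the remaining terminals connects all of them in $O(\log k)$ expected repetitions. Try powers of two for $B$.

(b) Let the graph have $n$ layers, and guess the optimal number $k$ of colors. One population walks along the graph by free actions and then dies. At each node of color $j$ it leaves a colony. The colony waits for free, except in round $n+j$, when it must be paid $1$ or abandoned. In one further, last round it persists with probability $1/k$.

With budget $1$ per round, the optimal risk is at most $1/e$. So the policy pays for more than $k/2$ colonies in expectation, and for at most $K$ of each color. Its path has more than $k/(2K)$ colors in expectation. $\square$

## 5 Related Work

**Conservation planning.** Our question comes from Golovin et al. [2011]. Their model allows a shared environment, unknown availability and expiring budgets, but no colonization between patches. Neither model contains the other. Sheldon et al. [2010] handle colonization in a static problem by mixed-integer programming, and Xue, Fern, and Sheldon [2014] apply hindsight optimization to a dynamic version. Chadès et al. [2011] derive management rules from decision processes on small networks. These methods do not come with polynomial-time approximation guarantees.

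**Controlled branching processes.** The closest algorithmic result is that of Etessami, Stewart, and Yannakakis [2012]. They approximate optimal extinction probabilities of branching Markov decision processes in polynomial time. Their model has no budget, so each population can be optimized separately. Mannor and Xu [2012] impose linear resource constraints, but optimize the long-run growth rate. Regulating a population to keep a search alive goes back at least to Aldous and Vazirani [1994]. Among general planning methods, sparse sampling takes time exponential in the horizon (Kearns, Mansour, and Ng 2002). The methods of Cetin, Chen, and Goldberg [2025] avoid this for packing problems, at an additive error of $\varepsilon T$.

**Optimal search.** Our prices for binary instances are the reservation prices of Weitzman [1979]. These were extended to trees by Keller and Oldale [2003] and Boodaghians et al. [2020]. Charging costs to good outcomes follows Weber [1992] and Kleinberg, Waggoner, and Weyl [2016]. The integral of a product in Proposition 1 is due to Whittle [1980]. Brown and Smith [2013] and Chawla et al. [2024] use such bounds when there are several actions, where index policies are generally not optimal. The harmonic loss in (6) resembles that of equal cost sharing (Moulin and Shenker 2001).

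In this literature, one alternative is examined at a time while the others wait. The parts we believe to be new are the ceiling rule, which removes the waiting, the credit recursion (6), which handles arbitrary actions, and the hard-budget form of Proposition 1.

## 6 Conclusion

We studied the budgeted management of populations that colonize new habitat while decisions are being made. When populations are observed and evolve independently, a polynomial-time policy nearly matches the optimal extinction risk at a polylogarithmic increase in budget. For protect-or-abandon decisions, we determined the exact leading factor, $\ln T$, against a planner who may backtrack.

It remains open whether the second logarithm is needed for general actions, and whether a constant factor is possible against ordinary policies. Shared random environments, general merging and expiring budgets are also open. Proposition 9 suggests looking first for quasi-polynomial algorithms for the last two.

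## References

Aldous, D., and Vazirani, U. 1994. "Go with the winners" algorithms. In *FOCS*.

Boodaghians, S.; Fusco, F.; Lazos, P.; and Leonardi, S. 2020. Pandora's box problem with order constraints. In *EC*.

Brown, D. B., and Smith, J. E. 2013. Optimal sequential exploration: Bandits, clairvoyants, and wildcats. *Operations Research* 61(3).

Cetin, S.; Chen, Y.; and Goldberg, D. A. 2025. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chadès, I., et al. 2011. General rules for managing and surveying networks of pests, diseases, and endangered species. *PNAS* 108(20).

Charikar, M., et al. 1999. Approximation algorithms for directed Steiner problems. *Journal of Algorithms* 33(1).

Chawla, S.; Christou, D.; Harlev, A.; and Scully, Z. 2024. Combinatorial selection with costly information. arXiv preprint.

Chekuri, C., and Pál, M. 2005. A recursive greedy algorithm for walks in directed graphs. In *FOCS*.

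Etessami, K.; Stewart, A.; and Yannakakis, M. 2012. Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. arXiv:1202.4798.

Golovin, D.; Krause, A.; Gardner, B.; Converse, S. J.; and Morey, S. 2011. Dynamic resource allocation in conservation planning. In *AAAI*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Keller, G., and Oldale, A. 2003. Branching bandits: A sequential search process with correlated pay-offs. *Journal of Economic Theory* 113(2).

Kleinberg, R.; Waggoner, B.; and Weyl, E. G. 2016. Descending price optimally coordinates search. In *EC*.

Mannor, S., and Xu, K. 2012. Go viral, or not: Rate-optimal control for resource-constrained branching processes. arXiv:1203.1072.

Moulin, H., and Shenker, S. 2001. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory* 18.

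Sheldon, D., et al. 2010. Maximizing the spread of cascades using network design. In *UAI*.

Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4).

Weitzman, M. L. 1979. Optimal search for the best alternative. *Econometrica* 47(3).

Whittle, P. 1980. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42(2).

Xue, S.; Fern, A.; and Sheldon, D. 2014. Dynamic resource allocation for optimizing population diffusion. In *AISTATS*.
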